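\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\Rr}{R_{\mathrm{ref}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\begin{frontmatter}

\title{The Exact Price of the Topological Obstruction for Non-Switching Guiding Vector Fields on $\mathrm{SO}(3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A guiding vector field on $\SO$ must give up some initial attitudes. This paper determines how small that exceptional set can be, over all non-switching guidance laws, time-varying or dynamic, with a fixed initial internal state. The answer depends only on the homotopy class of the path. The fraction of attitudes within an angle $\eps$ of the exceptional set is at least $(\eps+\sin\eps)/\pi$ for trajectory tracking and for open or contractible paths. It is at least $\sin^2(\eps/2)$ for non-contractible closed paths. For every smooth path and every bounded $C^1$ progression behavior, an explicit field attains the bound for all $\eps$ at once. In the non-contractible case it gives up a single closed geodesic in place of the usual antipodal surface. For small $\eps$ and a suitable error tolerance, the same expressions are the least fraction of initial attitudes from which capture cannot be guaranteed under sensor noise of size $\eps$. We also prove finite-time bounds, which are exact for a target attitude and for a single-axis turn. On a simple non-contractible path, a memoryless law can reduce the exceptional set to a curve if and only if the path is unknotted, while one virtual coordinate always suffices. Finally, we find the least dimension of the exceptional set for every smooth closed path on every closed connected manifold of dimension at least two.
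\end{abstract}
\end{frontmatter}

\section{Introduction}

A vehicle that flies a loop or repeats a scanning maneuver has to reach a closed curve of attitudes and then move along it. Guiding vector fields (GVFs) do this without prescribing a time schedule \cite{yao2021,bartelt}. Bautista Villar and Garcia de Marina \cite{source} recently carried the singularity-free GVF (SF-GVF) of \cite{yao2021} over to $\SO$, with a progression rate chosen by the designer. Their field is undefined on the surface of attitudes that lie half a turn from the guiding point. They attribute this loss to the obstruction of Bhat and Bernstein \cite{bhat}, and they regard it as the cost of smooth time-invariant feedback.

That obstruction says that something must be lost, but not how much. Saying that the lost set has measure zero does not settle the matter either. With a sensor error of size $\eps$, every attitude within $\eps$ of the set is at risk, and such attitudes are far more numerous around a surface than around a curve. The antipodal surface is also exactly what a tracking controller loses. Path following is known to remove other limitations of tracking \cite{aguiar}, so one may ask whether it also reduces this one.

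Our first contribution is the exact answer (Theorem~\ref{thm:main}). Call a closed path \emph{odd} if it is not contractible in $\SO$, as is the case for one full loop or roll. Call all other paths \emph{even}. The least possible fraction of attitudes within $\eps$ of the exceptional set is
\[
\frac{\eps+\sin\eps}{\pi}\quad\text{for even paths},
\qquad\qquad
\sin^2\frac{\eps}{2}\quad\text{for odd paths}.
\]
The antipodal surface is therefore optimal on even paths, and no gain, metric or additional controller state improves on it. On odd paths it is far from optimal. For every smooth odd path, including knotted and self-intersecting ones, we give an explicit time-invariant field whose exceptional set is one closed geodesic. At $\eps=1^\circ$ the two fractions differ by a factor of about $146$. For small $\eps$, and error tolerances in a stated range, the same fields are also optimal against arbitrary time-varying sensor noise.

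Our second contribution concerns the resources behind this improvement. If the attitude at a given time depends $\Lambda$-Lipschitz continuously on the initial attitude, then the fraction not yet captured is at least of order $\Lambda^{-1}$ on simple even paths and $\Lambda^{-2}$ on odd paths, and both orders are attained (Theorem~\ref{thm:finite}). On a simple odd path, the improvement is available without memory exactly when the path is unknotted, and one virtual coordinate always provides it (Theorem~\ref{thm:knot}). Virtual coordinates were introduced in \cite{yao2021} to remove zeros of the field. On $\SO$ they can also lower the dimension of the exceptional set. Theorem~\ref{thm:general} computes the least dimension for closed paths on other closed manifolds.

The lower bounds concern laws without jumps or resets. They do not apply to hybrid controllers, which can be globally convergent \cite{mayhew}. The constructions command body rates, as in \cite{source}.

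\subsection{Related works}

\textbf{Topological obstructions.} The impossibility of global convergence is proved for equilibria in \cite{bhat} and for closed paths in \cite{yao2023}. The effect of small measurement noise near a basin boundary is studied in \cite{sanfelice}. The closest work in aim is that of Baryshnikov \cite{bary}, who bounds the Betti numbers of the set on which a stabilizing feedback is discontinuous. Baryshnikov and Shapiro \cite{centipede} study such sets for periodic motions of legged systems. These bounds are topological. We know of no earlier sharp bound on the measure of the attitudes at risk.

\textbf{Attitude path following.} Besides \cite{source}, there are GVFs on Lie groups based on the nearest point of the path \cite{bartelt}, and a local torque-level design \cite{akhtar}. For a single-axis turn, an exceptional circle is familiar from reduced-attitude control \cite{bullo,chaturvedi}; see also the fiber path in \cite{akhtar}. We use that classical law as a model and transfer it to an arbitrary odd path without enlarging the circle. Our field for even paths is a standard tracking law. Its optimality is the new statement.

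\textbf{Waist inequalities.} The geometric inequality behind the lower bounds is the version for odd maps, due to Akopyan and Karasev \cite{ak}, of Gromov's waist theorem \cite{gromov}. The averaging over lines in Section~\ref{sec:knot} is a form of the Crofton argument used in \cite{ahk}.

\subsection{Outline}
Section~\ref{sec:prelim} defines the class of laws and states the problem. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:field} constructs the fields that attain it. Section~\ref{sec:design} treats finite time, memory and initialization. Section~\ref{sec:general} covers other manifolds. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $a^\wedge b=a\times b$, and ${}^\vee$ denotes the inverse of ${}^\wedge$. The rotations about the basis vectors $e_1$ and $e_3$ are $R_x(\cdot)$ and $R_z(\cdot)$.

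\subsection{Planes, lines and their neighborhoods}

Let $d(R_1,R_2)\in[0,\pi]$ be the rotation angle of $R_1^\top R_2$, and let $\mu$ be the Haar probability measure. For a closed set $S$, put $S_\eps=\{R:d(R,S)\le\eps\}$. The unit quaternions give a double cover $\Pi:\mathbb S^3\to\SO$ with $d(\Pi q,\Pi q')=2\arccos|q^\top q'|$.

A \emph{plane} is the image under $\Pi$ of a great 2-sphere. Equivalently, it is an antipodal set $\{R:d(R,R_1)=\pi\}$. A \emph{line} is the image of a great circle. Equivalently, it is a closed geodesic
\[
\ell_{a,b}=\{R:Ra=b\},\qquad a,b\in\mathbb S^2,
\]
and $d(R,\ell_{a,b})=\angle(Ra,b)$. Under $\mu$, the rotation angle has density $(1-\cos\theta)/\pi$, and $Ra$ is uniform on $\mathbb S^2$. For $0<\eps\le\pi$, the $\eps$-neighborhoods of a plane and of a line therefore have the respective measures
\begin{equation}\label{eq:V}
V_1(\eps)=\frac{\eps+\sin\eps}{\pi},\qquad V_2(\eps)=\sin^2\frac\eps2 .
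\end{equation}

\begin{lemma}[Waist inequality, {\cite[Theorem 4.1]{ak}}]\label{lem:waist}
Let $f:\mathbb S^n\to\mathbb R^j$, $j\le n$, be continuous and odd. For every $t>0$, the $t$-neighborhood of $f^{-1}(0)$ has at least the volume of the $t$-neighborhood of an equatorial $\mathbb S^{n-j}$. In particular, for $n=3$ and $j\in\{1,2\}$, the set $Z=\Pi(f^{-1}(0))$ satisfies $\mu(Z_\eps)\ge V_j(\eps)$.
\end{lemma}

\subsection{Attitude paths}

A \emph{path} is a smooth map $\Rr:\Gamma\to\SO$, where $\Gamma=\mathbb R$ for an open path and $\Gamma=\mathbb T$ for a closed path. Its image is $\PP$, and $\omega_{\rm ref}=(\Rr^\top\Rr')^\vee$. Self-intersections are allowed. So are constant paths, which describe stabilization. A \emph{simple} path is an embedding of $\mathbb T$.

\begin{defn}[Parity]\label{def:parity}
A path is \emph{odd} if it is closed and not contractible. Otherwise it is \emph{even}. For an even path, set $\kappa=1$ and $\rho=\pi$. For an odd path, set $\kappa=2$ and let $\rho$ be the largest distance between $\PP$ and a line.
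\end{defn}

A path is even exactly when it has a continuous lift $\Gamma\to\mathbb S^3$. For an odd path we have $\rho>0$, because the smooth closed curve $\Rr(\gamma)e_3$ misses some $b\in\mathbb S^2$.

\subsection{Guidance laws}

\begin{defn}[Guidance law]\label{def:law}
A \emph{guidance law} is a system
\begin{equation}\label{eq:law}
\dot R=R\,\omega(t,R,w)^\wedge,\qquad \dot w=u_w(t,R,w),\qquad w(0)=w_0,
\end{equation}
together with a \emph{phase} $\gamma(t,R,w)\in\Gamma$. The virtual state $w$ lies in a manifold $W$, and $w_0$ is fixed. The right-hand side is $C^1$ on an open subset of $[0,\infty)\times\SO\times W$. The phase is continuous on a possibly smaller open subset. The law is \emph{memoryless} if $W$ is a point.
\end{defn}

The \emph{error} of the solution with $R(0)=R_0$ is
\[
\eta(t;R_0)=d\big(R(t),\Rr(\gamma(t))\big).
\]
We set $\eta=\pi$ if the solution does not exist on $[0,t]$, or if its phase is undefined at time $t$.

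Trajectory tracking is the case $\gamma=t$. The SF-GVF of \cite{source} is the case $\gamma=w\in\mathbb R$. On a simple path, any feedback can be given the phase of the nearest point, which is defined near $\PP$. The state $w$ may contain the angular velocity and the states of an inner loop, so the definition includes torque-level controllers.

\begin{defn}[Exceptional set]
An attitude $R_0$ is \emph{regular} if $\eta(t;\cdot)\to0$ uniformly on some neighborhood of $R_0$. The \emph{exceptional set} $E$ is the closed set of all other attitudes.
\end{defn}

For example, if a time-invariant law has a compact asymptotically stable set on which the error vanishes, then $R_0$ is regular whenever $(R_0,w_0)$ lies in its basin.

A \emph{sensor noise of size $\eps$} is a measurable map $G:[0,\infty)\to\SO$ with $d(G(t),I)\le\eps$. Under noise, $\omega$, $u_w$ and $\gamma$ are evaluated at the measurement $\hat R=GR$. The error is still measured from the true attitude.

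\begin{defn}[Unsafe fraction]
Let $0<r\le\pi$. An attitude $R_0$ is \emph{$(\eps,r)$-safe} if there is a time after which the error stays below $r$ for every noise of size $\eps$. The \emph{unsafe fraction} $p(\eps,r)$ is one minus the outer measure of the set of safe attitudes.
\end{defn}

\subsection{Problem Statement}

As in \cite{source}, the designer supplies a progression behavior $\nu$.

\begin{assump}\label{ass:nu}
The progression behavior $\nu$ is a bounded $C^1$ function of the state $\xi=(R,w)$.
\end{assump}

\begin{problem}[Optimal path following on $\SO$]\label{prob}
Given a path, find the least values of $\mu(E_\eps)$ and, for small $\eps$, of $p(\eps,r)$ over all guidance laws. Attain them with a time-invariant field that is defined on the whole state space and has the following properties in the absence of noise:
\begin{enumerate}
\item (Convergence) The error tends to zero exponentially from every $R_0\notin E$.
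\item (Invariance and progression) A lift of the path to the state space is invariant, and $\dot\gamma=\nu$.
\item (Non-degeneracy) The field does not vanish where $\nu\ne0$.
\end{enumerate}
\end{problem}

\section{A lower bound for every guidance law}\label{sec:lower}

Fix a law. For $T\ge0$, consider the initial attitudes that are still far from the guiding point at time $T$:
\begin{equation}\label{eq:ZT}
Z^T=\{R_0:\eta(T;R_0)\ge\rho\}.
\end{equation}
This set is closed, by continuous dependence on initial conditions.

\begin{lemma}[Odd map of a law]\label{lem:odd}
The set $\Pi^{-1}(Z^T)$ is the zero set of a continuous odd map $\mathbb S^3\to\mathbb R^\kappa$.
\end{lemma}
\begin{proof}
Let $O=\mathbb S^3\setminus\Pi^{-1}(Z^T)$. For $q\in O$, lift the motion that starts at $\Pi q$ to a curve in $\mathbb S^3$ that starts at $q$. Let $F(q)$ be its value at time $T$, and let $\gamma_T(q)$ be the phase at that time. Both maps are continuous on $O$, with $F(-q)=-F(q)$ and $\gamma_T(-q)=\gamma_T(q)$.

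If the path is even, take a lift $c:\Gamma\to\mathbb S^3$ and put $g(q)=F(q)^\top c(\gamma_T(q))$. Then $|g|=\cos(\eta/2)>0$ on $O$.

If the path is odd, take a line $\ell$ at distance $\rho$ from $\PP$. Let $P:\mathbb R^4\to\mathbb R^2$ be a linear map whose kernel is spanned by $\Pi^{-1}(\ell)$, and put $g=P\circ F$. For $q\in O$, the attitude $\Pi F(q)$ is at distance less than $\rho$ from $\PP$. Hence it is not on $\ell$, and $g(q)\ne0$.

In both cases, $g:O\to\mathbb R^\kappa\setminus\{0\}$ is continuous and odd. The Borsuk--Ulam theorem gives $O\ne\mathbb S^3$. The required map is $\operatorname{dist}(\cdot,\mathbb S^3\setminus O)\,g/\|g\|$, extended by zero.
\end{proof}

\begin{lemma}[Passage to infinite time]\label{lem:limit}
Define $Z^T$ by \eqref{eq:ZT} with any threshold $\rho\in(0,\pi]$. For every $\delta>0$, we have $Z^T\subset E_\delta$ for all large $T$. If $\mu(Z^T_\eps)\ge V$ for all $T$, then $\mu(E_\eps)\ge V$, and $p(\eps,r)\ge V$ whenever $r+\eps\le\rho$.
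\end{lemma}
\begin{proof}
The attitudes at distance at least $\delta$ from $E$ form a compact set of regular points. The error tends to zero uniformly on this set, so $Z^T\subset E_\delta$ for large $T$. It follows that $\mu(E_{\eps+\delta})\ge V$. Letting $\delta\downarrow0$ gives $\mu(E_\eps)\ge V$.

For a constant noise $G$, the measurement satisfies $\dot{\hat R}=\hat R\omega^\wedge$. Thus $(\hat R,w)$ is the noise-free solution from $GR_0$. If $R_0$ is safe, then for all large $T$,
\[
\eta(T;GR_0)<r+\eps\le\rho\qquad\text{whenever }d(G,I)\le\eps .
\]
This says that $R_0\notin Z^T_\eps$. The safe set is therefore contained in the lower limit, over integer $T$, of the complements of $Z^T_\eps$. By Fatou's lemma, this lower limit has measure at most $1-V$.
\end{proof}

\begin{prop}[Lower bound]\label{prop:lower}
Every guidance law satisfies $\mu(E_\eps)\ge V_\kappa(\eps)$ for $0<\eps\le\pi$, and $p(\eps,r)\ge V_\kappa(\eps)$ for $r+\eps\le\rho$.
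\end{prop}
\begin{proof}
Lemmas~\ref{lem:waist} and~\ref{lem:odd} give $\mu(Z^T_\eps)\ge V_\kappa(\eps)$ for all $T$. Apply Lemma~\ref{lem:limit}.
\end{proof}

\begin{remark}
A law with a continuous \emph{real} phase treats a closed path as a map on $\mathbb R$, and hence as an even path. The bound $V_1$ then applies whatever the homotopy class. This covers the SF-GVF of \cite{source} and any variant of it with another gain or left-invariant metric. To reach $V_2$, the phase must wind once around the circle as the initial attitude turns.
\end{remark}

\section{Optimal GVFs for $\SO$ path following}\label{sec:field}

Throughout this section, $k>0$ is a constant gain and $\nu$ satisfies Assumption~\ref{ass:nu}.

\subsection{Even paths}

Take $w=\gamma\in\Gamma$ with initial value $\gamma_0$. With $R_e=\Rr(\gamma)^\top R$, set
\begin{equation}\label{eq:even}
\omega=\nu\,\omega_{\rm ref}(\gamma)-\tfrac k2\big(R_e-R_e^\top\big)^\vee,\qquad \dot\gamma=\nu .
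\end{equation}

\begin{prop}[Even paths]\label{prop:even}
The field \eqref{eq:even} has properties 1--3 of Problem~\ref{prob}, and $E$ is the plane antipodal to $\Rr(\gamma_0)$. If $\eps<\pi/2$ and $r>\eps$, then every $R_0\notin E_\eps$ is $(\eps,r)$-safe.
\end{prop}
\begin{proof}
Solutions exist for all time because $\nu$ is bounded. Write the quaternion of $R_e$ as $q=(\cos\frac\theta2,\,u\sin\frac\theta2)$, with $\|u\|=1$ and $\theta\in[0,\pi]$. Then $\eta=\theta$. The measured error matrix has a quaternion $(\hat q_0,\hat{\mathbf q})$ within the angle $\eps/2$ of $q$. For $0<\theta<\pi$, the scalar part of the quaternion kinematics gives
\[
\dot\theta=u^\top(\omega-\dot\gamma\,\omega_{\rm ref})=-2k\,\hat q_0\,u^\top\hat{\mathbf q}.
\]
Without noise this reads $\dot\theta=-k\sin\theta$, and the sets $\theta=0$ and $\theta=\pi$ are invariant. Thus $\tan(\theta/2)=e^{-kt}\tan(\theta_0/2)$ for $\theta_0<\pi$. This identifies $E$ and gives properties 1 and 2. Property 3 follows from $\dot\gamma=\nu$.

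With noise, and for $\eps\le\theta\le\pi-\eps$, we have $\hat q_0\ge\cos\frac{\theta+\eps}2\ge0$ and $u^\top\hat{\mathbf q}\ge\sin\frac{\theta-\eps}2\ge0$. Hence
\[
\dot\theta\le-k(\sin\theta-\sin\eps).
\]
If $R_0\notin E_\eps$, then $\theta_0<\pi-\eps$. So $\theta$ falls below $r$ within a time independent of the noise, and stays there.
\end{proof}

\subsection{Odd paths}

An odd path differs from the single-axis turn $R_z(\gamma)$ by a contractible loop. We fill this loop with a disc and let a virtual coordinate $w\in\mathbb C$ move on the disc.

\begin{lemma}[Moving frame]\label{lem:frame}
For every odd path there is a smooth map $A:\mathbb C\to\SO$ with
\begin{equation}\label{eq:A}
A(e^{i\gamma})R_z(\gamma)=\Rr(\gamma),
\end{equation}
which equals a constant $A_0$ for $|w|\le\frac12$ and equals $A_0R_x(\pi)$ for $|w|\ge3$.
\end{lemma}
\begin{proof}
The quaternion lifts of $\Rr$ and of $R_z$ both change sign after one period. Hence $\Rr(\gamma)R_z(-\gamma)$ lifts to a smooth closed curve $a:\mathbb T\to\mathbb S^3$. Choose $a_0\in\mathbb S^3$ with $-a_0\notin a(\mathbb T)$. Choose smooth functions $\beta_1,\beta_2:[0,\infty)\to[0,1]$ such that $\beta_1$ is supported in $[\frac12,2]$ with $\beta_1(1)=1$, while $\beta_2=0$ on $[0,2]$ and $\beta_2=1$ on $[3,\infty)$. The vector $x=(1-\beta_1(\sigma))a_0+\beta_1(\sigma)a(\gamma)$ never vanishes, and we set
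\[
A(\sigma e^{i\gamma})=\Pi\big(x/\|x\|\big)\,R_x\big(\pi\beta_2(\sigma)\big).\qedhere
\]
\end{proof}

Define the real-linear map $J(w):\mathbb C\to\mathbb R^3$ by $(J(w)z)^\wedge=A(w)^\top \mathrm dA_w(z)$. Then $L_A=\max\|J\|$ is a Lipschitz constant of $A$. Put
\[
Q=A(w)^\top R,\qquad s=Q^\top e_3,\qquad \theta=\angle(s,e_3).
\]
For any $3\times3$ matrix $B$, let $h(B)=\frac12(B_{11}+B_{22})+\frac i2(B_{21}-B_{12})$. The proposed field on $\SO\times\mathbb C$ is
\begin{equation}\label{eq:odd}
\begin{aligned}
\Omega&=\nu\,e_3+k\,e_3\times s,\\
u_w&=h(Q\Omega^\wedge)-k\big(w-h(Q)\big),\\
\omega&=\Omega+Q^\top J(w)\,u_w .
\end{aligned}
\end{equation}
Its phase is $\gamma=\arg h(Q)$, defined where $h(Q)\ne0$. Evaluating the field does not require the phase. The lifted path is $\PP^{\rm hgh}=\{(\Rr(\gamma),e^{i\gamma}):\gamma\in\mathbb T\}$.

\begin{prop}[Convergence, invariance and non-degeneracy]\label{prop:odd}
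For every $w_0$, the field \eqref{eq:odd} has properties 1--3 of Problem~\ref{prob}. Its exceptional set is the line
\[
E=\{R_0:R_0e_3=-A(w_0)e_3\},
\]
and $d(R_0,E)=\pi-\theta_0$. For $R_0\notin E$,
\begin{equation}\label{eq:rate}
\eta(t)\le(1+L_A)\big(2\tan(\theta_0/2)+|w_0|+1\big)\,e^{-kt}.
\end{equation}
\end{prop}
\begin{proof}
Let $y=w-h(Q)$. Differentiating $Q=A^\top R$ gives $\dot Q=Q(\omega-Q^\top J\dot w)^\wedge$. Since $h$ is linear,
\begin{equation}\label{eq:model}
\dot Q=Q\Omega^\wedge,\qquad \dot y=-ky .
\end{equation}
In particular, solutions are bounded and exist for all time.

Every $Q$ can be written as $\exp(\theta v^\wedge)R_z(\alpha)$ with a unit vector $v\perp e_3$. In terms of its quaternion, $h(Q)=(q_0+iq_3)^2$. Multiplying the quaternions of the two factors gives
\begin{equation}\label{eq:h}
h(Q)=\cos^2(\theta/2)\,e^{i\alpha}.
\end{equation}
So the phase is defined exactly when $\theta<\pi$, and it then equals $\alpha$.

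Let $u=R_z(\alpha)^\top v$. Then $s=\cos\theta\,e_3-\sin\theta\,u\times e_3$, and hence $\Omega=\nu e_3-k\sin\theta\,u$. On the other hand, a curve $\exp(\theta v^\wedge)R_z(\alpha)$ with constant $v$ has body rate $\dot\theta u+\dot\alpha e_3$. By uniqueness, the solution of \eqref{eq:model} is such a curve, with
\begin{equation}\label{eq:polar}
\dot\theta=-k\sin\theta,\qquad\dot\alpha=\nu .
\end{equation}
By \eqref{eq:A} and \eqref{eq:h}, $\PP^{\rm hgh}=\{\theta=0,\ y=0\}$. This set is invariant, which proves property 2.

Suppose $\theta<\pi$. Compare $R=A(w)Q$ with $\Rr(\gamma)=A(e^{i\gamma})R_z(\gamma)$. Bi-invariance of $d$ gives
\begin{equation}\label{eq:point}
d\big(R,\Rr(\gamma)\big)\le\theta+L_A\big(|y|+\sin^2(\theta/2)\big)\le(1+L_A)\big(\theta+|y|\big).
\end{equation}
By \eqref{eq:polar}, $\theta\le2\tan(\theta/2)=2e^{-kt}\tan(\theta_0/2)$. Also $|y|\le(|w_0|+1)e^{-kt}$. This proves \eqref{eq:rate}, so every attitude with $\theta_0<\pi$ is regular. If $\theta_0=\pi$, then $\theta\equiv\pi$ and the attitude is exceptional. Since $\theta_0=\angle(R_0e_3,A(w_0)e_3)$, the description of $E$ follows.

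Finally, $u_w=0$ and $\omega=0$ imply $\Omega=0$, and then $\nu=e_3^\top\Omega=0$.
\end{proof}

\begin{prop}[Sensor noise]\label{prop:noise}
Let $w_0=0$. There are constants $\eps_0,C>0$, depending only on $A$, $k$ and $\sup|\nu|$, with the following property. If $0<\eps\le\eps_0$ and $r\ge C\eps$, then every $R_0\notin E_\eps$ is $(\eps,r)$-safe for \eqref{eq:odd}.
\end{prop}
\begin{proof}
Hats denote quantities evaluated at $(\hat R,w)$. We have $d(\hat Q,Q)\le\eps$ and $\angle(\hat s,s)\le\eps$. The vector $\hat\Omega$ is bounded, so $\dot w+kw$ is bounded. Hence solutions exist for all time, and $w$ and $\dot w$ are bounded independently of $R_0$ and of the noise. In place of \eqref{eq:model} we get
\[
\dot Q=Q(\hat\Omega+\Delta)^\wedge,\qquad
\Delta=(\hat Q-Q)^\top J(w)\dot w=O(\eps),\qquad
\dot y=-ky+O(\eps).
\]
Moreover, $\Delta=0$ whenever $|w|\le\frac12$.

For $0<\theta<\pi$, write $s=\cos\theta\,e_3+\sin\theta\,b$ with a unit vector $b\perp e_3$. The third component of $\dot s=s\times(\hat\Omega+\Delta)$ gives
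\begin{equation}\label{eq:noisy}
\dot\theta\le-k\,b^\top\hat s+\|\Delta\|.
\end{equation}
Consequently there is a constant $C_1\ge1$ such that
\begin{equation}\label{eq:noisy2}
\dot\theta\le-k(\sin\theta-C_1\eps),\qquad
|y(t)|\le e^{-kt}\cos^2(\theta_0/2)+C_1\eps .
\end{equation}
Set $\eps_0=1/(4C_1)$, and let $R_0\notin E_\eps$, so that $\theta_0<\pi-\eps$.

Suppose first that $\theta_0>5\pi/6$. We have $\cos^2(5\pi/12)<\frac18$. As long as $\theta\ge5\pi/6$, it follows that
\[
|w|\le|y|+|h(Q)|\le\tfrac18+\tfrac14+\tfrac18=\tfrac12,
\]
and so $\Delta=0$. Since $\angle(b,\hat s)\le\theta-\frac\pi2+\eps$, inequality \eqref{eq:noisy} gives $\dot\theta\le-k\sin(\theta+\eps)$. Thus $\theta$ decreases to $5\pi/6$ at a rate of at least $k\sin(\theta_0+\eps)>0$.

On the interval $[\pi C_1\eps,\,5\pi/6]$ we have $\sin\theta\ge2C_1\eps$, so \eqref{eq:noisy2} gives $\dot\theta\le-kC_1\eps$. In all cases, therefore, the bounds $\theta\le\pi C_1\eps$ and $|y|\le2C_1\eps$ hold after a time that is independent of the noise. From then on, $\hat\theta<\pi$ and $\hat\theta+|\hat y|=O(\eps)$. Apply \eqref{eq:point} at $(\hat R,w)$ and add $d(R,\hat R)\le\eps$. The error is below $C\eps$ for a suitable constant $C$.
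\end{proof}

\begin{theorem}[Exact size of the obstruction]\label{thm:main}
Let $\Rr$ be a smooth path, with $\kappa$ and $\rho$ as in Definition~\ref{def:parity} and $V_\kappa$ as in \eqref{eq:V}. Let $k>0$, and let $\nu$ satisfy Assumption~\ref{ass:nu}. There are $\eps_0,C>0$ such that, with minima taken over all guidance laws,
\begin{align*}
\min\mu(E_\eps)&=V_\kappa(\eps)&&\text{for }0<\eps\le\pi,\\
\min p(\eps,r)&=V_\kappa(\eps)&&\text{for }0<\eps\le\eps_0\text{ and }C\eps\le r\le\rho-\eps .
\end{align*}
A single field attains all these minima and solves Problem~\ref{prob}. It is \eqref{eq:even} for an even path, and \eqref{eq:odd} with $w_0=0$ for an odd path.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:lower} gives the lower bounds. By Propositions~\ref{prop:even} and~\ref{prop:odd}, the stated field has a plane or a line as its exceptional set, so $\mu(E_\eps)=V_\kappa(\eps)$. By Propositions~\ref{prop:even} and~\ref{prop:noise}, it satisfies $p(\eps,r)\le\mu(E_\eps)$ in the stated range.
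\end{proof}

\begin{remark}[Stopping on the path]
A progression such as $\nu=-\operatorname{Im}(we^{-i\gamma^*})$ brings the vehicle to rest at $\Rr(\gamma^*)$ from all initial phases but one on $\PP^{\rm hgh}$. The path is still reached from every attitude off a line. Reaching the chosen point, however, amounts to following a constant path, which is even. That task is subject to the bound $V_1$.
\end{remark}

\section{Design trade-offs}\label{sec:design}

\subsection{Capture in finite time}

High gain can push the attitude away from $E$ quickly, but it makes the motion sensitive to its initial condition. Suppose that $\Phi_T(R_0)=R(T)$ is defined for all $R_0$. Let $\Lambda_T$ be the Lipschitz constant of $\Phi_T$, and let
\[
m_T(r)=\mu\{R_0:d(\Phi_T(R_0),\PP)\ge r\}
\]
be the fraction of attitudes not yet captured.

\begin{theorem}[Capture against sensitivity]\label{thm:finite}
Let the path be constant, simple or odd.
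\begin{enumerate}
\item There is $\rho_1>0$ such that every law, at every time $T$ at which $\Phi_T$ is defined, satisfies
\begin{equation}\label{eq:finite}
m_T(r)\ge V_\kappa\Big(\frac{\rho_1-r}{\Lambda_T}\Big),\qquad 0<r<\rho_1 .
\end{equation}
\item For a constant path, and for a line traversed once, one can take $\rho_1=\pi$. In these cases, for each $L>0$ and $r\in(0,\pi)$, one smooth memoryless law has $\Lambda_T=e^{LT}$ and gives equality in \eqref{eq:finite} for all $T$.
\item For constant $\nu$ and fixed $r$, the fields of Theorem~\ref{thm:main} have $\Lambda_T=O(e^{kT})$ and $m_T(r)=O(e^{-\kappa kT})$. Thus the order $\Lambda_T^{-\kappa}$ is attained.
\end{enumerate}
\end{theorem}
\begin{proof}
We first choose a continuous odd map $g:\mathbb S^3\to\mathbb R^\kappa$ whose zero set projects to a set at distance at least $\rho_1$ from $\PP$. For a point $\Pi c$, take $g(q)=c^\top q$ and $\rho_1=\pi$. For an odd path, take the map $P$ from Lemma~\ref{lem:odd} and $\rho_1=\rho$. This equals $\pi$ for a line, because $d(\ell_{a,b},\ell_{a,-b})=\pi$. For a simple even path, a thin open tube of radius $\rho_1$ lifts to two disjoint antipodal tubes. Let $g$ be the distance to the complement of their union, with opposite signs on the two.

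As in Lemma~\ref{lem:odd}, $\Phi_T$ lifts to an odd map $F:\mathbb S^3\to\mathbb S^3$. Let $Z$ be the projection of the zero set of $g\circ F$. Every attitude within $(\rho_1-r)/\Lambda_T$ of $Z$ is counted by $m_T(r)$. Lemma~\ref{lem:waist} gives \eqref{eq:finite}.

For part 2, let $\theta=d(\cdot,\PP)$ and consider the field $-\psi(\theta)\nabla\theta$. Assume $\psi\ge0$, $\psi(\pi)=0$ and $\psi'\ge-L$. Since $\SO$ has constant curvature $\frac14$, the covariant derivative of this field is symmetric with eigenvalues among
\[
-\psi',\qquad-\tfrac12\psi\cot(\theta/2),\qquad\tfrac12\psi\tan(\theta/2).
\]
All three are at most $L$, because $\psi\le L(\pi-\theta)\le2L\cot(\theta/2)$. The flow is therefore $e^{LT}$-Lipschitz. Adding a body rate that does not depend on the attitude preserves this bound, since such a rate generates isometries. On $\ell_{a,b}$ we add the constant rate $\nu a$, which does not affect $\theta$.

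Choose $\psi$ smooth, positive on $(0,\pi)$, proportional to $\theta$ near $0$, and equal to $L(\pi-\theta)$ on $[r,\pi]$. The field is then smooth, because $\pi-\theta$ is the distance to a plane or to a line. We have $\theta(T)\ge r$ exactly when $\pi-\theta_0\le(\pi-r)e^{-LT}$. Hence $m_T(r)=V_\kappa((\pi-r)e^{-LT})$. Comparison with \eqref{eq:finite} forces $\Lambda_T=e^{LT}$.

For part 3, the eigenvalue bound with $\psi=k\sin\theta$ applies to $R$ in \eqref{eq:even} and to $Q$ in \eqref{eq:model}. In the odd case, $R(T)=A(w(T))Q(T)$ with $w(T)=h(Q(T))-e^{-kT}h(Q(0))$. So $\Lambda_T=O(e^{kT})$ in both cases. By the proof of Proposition~\ref{prop:even} and by \eqref{eq:rate}, an error of at least $r$ at time $T$ requires $d(R_0,E)=O(e^{-kT})$. These attitudes have measure $O(e^{-\kappa kT})$.
\end{proof}

The bound for a point also applies to trajectory tracking, with the reference attitude at time $T$ as the target.

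\subsection{The number of virtual coordinates}\label{sec:knot}

The field \eqref{eq:odd} uses two real virtual coordinates. For simple paths we can determine how many are needed to reach the order $\eps^2$. A simple odd path is \emph{unknotted} if it is isotopic to a line, and \emph{knotted} otherwise.

\begin{theorem}[Memory and knotting]\label{thm:knot}
Let $\Rr$ be a simple odd path.
\begin{enumerate}
\item If it is unknotted, there is a memoryless law whose exceptional set is a smooth closed curve.
\item If it is knotted, the exceptional set of every memoryless law, time-varying or not, meets every line. Moreover,
\[
\mu(E_\eps)\ge\frac{2\eps}{\pi+2\eps}=(1-O(\eps))\,V_1(\eps).
\]
The same lower bound holds for $p(\eps,r)$ if $r+\eps$ is below a constant that depends only on the path.
\item In both cases, there is a law with $W=\mathbb R$ whose exceptional set is a line.
\end{enumerate}
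The laws in parts 1 and 3 are smooth, time-invariant and nowhere zero.
\end{theorem}
\begin{proof}
Call $\dot Q=Q(e_3+k\,e_3\times Q^\top e_3)^\wedge$, with phase $\arg h(Q)$, the \emph{model}. It has no zeros. By \eqref{eq:polar}, it follows $R_z$ with exceptional set $\ell_{e_3,-e_3}$.

\emph{Part 1.} By isotopy extension \cite[Chapter 8]{hirsch}, some diffeomorphism of $\SO$ takes $R_z(\gamma)$ to $\Rr(\gamma)$. Push the model and its phase forward by this diffeomorphism.

\emph{Part 3.} The embeddings $\gamma\mapsto(R_z(\gamma),0)$ and $\gamma\mapsto(\Rr(\gamma),0)$ in $\SO\times\mathbb R$ are homotopic. Homotopic embedded circles in a 4-manifold are isotopic, by general position. Hence a compactly supported diffeomorphism takes the first embedding to the second. Use it to push forward the product of the model with $\dot w=-kw$. Choose $w_0$ so large that the diffeomorphism is the identity on $\SO\times\{w_0\}$. Then $E=\ell_{e_3,-e_3}$.

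\emph{Part 2.} Choose $\rho>0$ such that $N=\PP_\rho$ is a tubular neighborhood, and define $Z^T$ with this threshold. Let $X$ be the closure of $\SO\setminus N$. We first show that $Z^T$ meets every line, by the usual argument for satellite knots.

Suppose that a line $\ell$ misses $Z^T$. The solutions from $\ell$ exist on $[0,T]$. Cut off the field outside a neighborhood of their compact trace in $[0,T]\times\SO$. Since the law is memoryless, the time-$T$ map is now a diffeomorphism of $\SO$. It takes $\ell$ to a closed curve $\ell'$ in the interior of $N$. The complement of a line is an open solid torus, so $\pi_1(\SO\setminus\ell')=\mathbb Z$. Since $\ell'$ is not contractible, it winds around $N$ a nonzero number $j$ of times.

The map $\pi_1(\partial N)\to\pi_1(N\setminus\ell')$ is injective. Indeed, a class in its kernel is trivial in $N$, so it is a multiple of the meridian. When $N$ is embedded in $\mathbb R^3$, the meridian has linking number $\pm j\neq0$ with $\ell'$, so that multiple is zero. If $\pi_1(\partial N)\to\pi_1(X)$ were also injective, van Kampen's theorem would embed $\mathbb Z^2$ in $\pi_1(\SO\setminus\ell')=\mathbb Z$. So it is not injective. The loop theorem \cite{hempel} then gives a properly embedded disc $D\subset X$ whose boundary is essential in $\partial N$.

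A regular neighborhood of $N\cup D$ is bounded by a sphere. Every smooth sphere in $\SO\cong\mathbb{RP}^3$ bounds a ball. This ball cannot contain the non-contractible curve $\PP$, so it lies on the other side. Thus $X$ is a ball with one orientable 1-handle attached, which is a solid torus. Any two tori that split a lens space into two solid tori are isotopic \cite{bonahon}. Hence $N$ is isotopic to a tube around a line, and its core $\PP$ is unknotted. This contradiction shows that $Z^T$ meets every line. By the first statement of Lemma~\ref{lem:limit}, so does the closed set $E$.

Now put $m=\mu(Z^T_\eps)$ and $f=\min\{d(\cdot,Z^T),\eps\}$, so that $\int\|\nabla f\|\,\mathrm d\mu\le m$. For a unit vector $a$, let $D_af(R)$ be the derivative at $t=0$ of $t\mapsto f(R\exp(ta^\wedge))$. If $R\notin Z^T_\eps$, this $2\pi$-periodic function takes both the values $\eps$ and $0$. Its total variation over a period is then at least $2\eps$. Invariance of $\mu$ gives
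\[
\int|D_af|\,\mathrm d\mu\ge\frac{2\eps}{2\pi}(1-m).
\]
The average of $|D_af|$ over $a\in\mathbb S^2$ is $\frac12\|\nabla f\|$ almost everywhere. Therefore $m\ge\frac{2\eps}\pi(1-m)$, that is, $m\ge2\eps/(\pi+2\eps)$. Lemma~\ref{lem:limit} completes the proof.
\end{proof}

\subsection{Global convergence after one initial choice}

A designer who wants to cover every initial attitude without switching in flight can select one of several laws at $t=0$.

\begin{prop}[Number of initializations]\label{prop:bits}
The least number of guidance laws whose exceptional sets have no common point is four for an even path and two for an odd path. For an odd path, the field \eqref{eq:odd} with $w_0\in\{0,3\}$ suffices, and for every $R_0$ one of these choices gives $\eta(t)\le6(1+L_A)e^{-kt}$.
\end{prop}
\begin{proof}
Suppose that $n$ exceptional sets have no common point. By compactness, the same holds for their $\delta$-neighborhoods when $\delta$ is small. By Lemma~\ref{lem:limit}, it holds for the sets $Z^T$ when $T$ is large. The maps of Lemma~\ref{lem:odd} then form an odd map $\mathbb S^3\to\mathbb R^{n\kappa}$ without zeros. The Borsuk--Ulam theorem gives $n\kappa\ge4$.

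For an odd path, $A(3)e_3=-A(0)e_3$. The two values of $\theta_0$ therefore add up to $\pi$, and one of them is at most $\pi/2$. Apply \eqref{eq:rate}.

For an even path, let $a\in\{0,e_1,e_2,e_3\}$ and choose $\omega$ so that $R\exp(-\pi e^{-kt}a^\wedge)$ obeys \eqref{eq:even}. The four exceptional sets are planes whose normals form an orthonormal basis of $\mathbb R^4$. They have no common point.
\end{proof}

The number four is familiar from motion planning on $\SO$ \cite{farber}. On an odd path, one bit of initial information is enough.

\section{Other configuration spaces}\label{sec:general}

Let $X$ be a closed connected Riemannian manifold of dimension $n\ge2$, and let $c:\mathbb T\to X$ be a smooth path. Guidance laws and exceptional sets are defined as before, with an arbitrary velocity $\dot x=v(t,x,w)$ in \eqref{eq:law}. Put
\[
\kappa(X,c)=
\begin{cases}
1&\text{if $c$ does not generate $\pi_1(X)$},\\
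2&\text{if $c$ generates $\pi_1(X)$, and this group is finite and nontrivial},\\
\min\{j\ge2:\pi_j(X)\ne0\}&\text{otherwise}.
\end{cases}
\]
In the last case, $\pi_1(X)$ is trivial or infinite cyclic. The minimum is then at most $n$. Otherwise $X$ would be homotopy equivalent to a point or a circle, contrary to $H_n(X;\mathbb Z_2)\ne0$. For $X=\SO$, this definition agrees with Definition~\ref{def:parity}.

We use the following theorem of Wall \cite{wall}. If $Y$ is a compact connected cobordism, $(Y,\partial_-Y)$ is $j$-connected and $j\le\dim Y-4$, then $Y$ can be built from $\partial_-Y$ using only handles of index greater than $j$.

\begin{theorem}[Least dimension of the exceptional set]\label{thm:general}
Let $\kappa=\kappa(X,c)$. The exceptional set of every guidance law has positive $(n-\kappa)$-dimensional Hausdorff measure. There is a smooth time-invariant law with virtual coordinates, and with $\dot\gamma=1$ on the lifted path, whose exceptional set lies in a finite union of submanifolds of dimension at most $n-\kappa$.
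\end{theorem}
\begin{proof}
\emph{Lower bound.} Suppose that $\mathcal H^{n-\kappa}(E)=0$. Let $\Sigma$ be the $\kappa$-skeleton of a smooth triangulation of $X$. Choose $l$ vector fields that span every tangent space, and let $g_a$ be the composition of their flows for the times $a\in\mathbb R^l$. For $a$ in a small ball $B$ and each open simplex $\sigma\subset\Sigma$, the map $(a,x)\mapsto g_a(x)$ is a submersion $B\times\sigma\to X$. The preimage of $E$ is locally the product of a part of $E$ with a Euclidean space of dimension at most $l+\kappa-n$. It therefore has zero $\mathcal H^l$-measure, and so does its projection to $B$. Hence some $g_a(\Sigma)$ misses $E$.

The error tends to zero uniformly on the compact set $g_a(\Sigma)$. For large $T$, the motion thus deforms $g_a|_\Sigma$ into a map that is uniformly close to $c\circ\gamma_T$, where $\gamma_T:\Sigma\to\mathbb T$ is continuous. So the inclusion $\Sigma\to X$ factors through $c$ up to homotopy. This is impossible in each of the three cases. In the first, the inclusion is onto on $\pi_1$ and $c$ is not. In the second, the inclusion induces an isomorphism of nontrivial finite fundamental groups, which cannot factor through $\mathbb Z$. In the third, it is onto on $\pi_\kappa(X)\ne0$, while $\pi_\kappa(\mathbb T)=0$.

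\emph{Construction.} Let $Y=X\times D^{4}$, where $D^4$ is the unit ball of $\mathbb C^2$. If $X$ is not simply connected, let $S\subset Y$ be the embedded circle $\gamma\mapsto(c(\gamma),\frac12e^{i\gamma},0)$. Otherwise, extend $c$ to a smooth map of a disc, with value $x_0$ at the center, and let $S=\{(x_0,0)\}$. The homotopy sequence of the pair shows that $(Y,S)$ is $(\kappa-1)$-connected.

Let $N$ be a closed tubular neighborhood of $S$, and let $Y'=Y\setminus\operatorname{int}N$. The codimension of $S$ exceeds $\kappa$, so $(Y',\partial N)$ is $(\kappa-1)$-connected by general position. Since $\kappa-1\le n=\dim Y'-4$, Wall's theorem applies. It gives a Morse function on the cobordism $Y'$, minimal on $\partial N$ and maximal on $\partial Y$, whose critical points are interior and have index at least $\kappa$.

The negative gradient of this function points into $Y$ along $\partial Y$ and into $N$ along $\partial N$. Extend it over $N$ so that it strictly decreases the distance to $S$ off $S$. On $S$, let it be $\dot\gamma=1$ if $S$ is a circle, and zero if $S$ is a point. Then $S$ is asymptotically stable. It attracts all points except those on the stable manifolds of the critical points, and these have codimension at least $\kappa$. By Sard's theorem, we can choose $w_0\in\operatorname{int}D^4$ such that $X\times\{w_0\}$ is transverse to all of them.

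If $S$ is a circle, take the projection $N\to S\cong\mathbb T$ as the phase. This gives the required law. If $S$ is a point, apply isotopy extension along the radii of the disc, smoothly in the angle. This gives diffeomorphisms $\Psi_\gamma$ of $X$, for $\gamma\in\mathbb T$, with $\Psi_\gamma(x_0)=c(\gamma)$. Add the virtual coordinate $\gamma$ with $\dot\gamma=1$, and let $(\Psi_\gamma^{-1}(x),w)$ follow the field just constructed.
\end{proof}

The best codimension is thus two for non-contractible closed paths in $\mathrm{SO}(n)$ with $n\ge3$, and three for closed paths in $\mathrm{SU}(n)$ with $n\ge2$. It is one for closed paths in $\SO^n$ with $n\ge2$, because the fundamental group is not cyclic. Hence locking several vehicles to a common phase brings back an exceptional set of codimension one, even when each vehicle follows an odd path.

\section{Examples}\label{sec:examples}

The examples are analytic and start from the two paths simulated in \cite{source}. Table~\ref{tab} collects the results for $\SO$.

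\begin{table}[h]
\centering
\caption{Optimal performance over the guidance laws of Definition~\ref{def:law}.}\label{tab}
\begin{tabular}{@{}lcc@{}}
\toprule
&\textbf{Even paths and tracking}&\textbf{Odd paths}\\
\midrule
Optimal exceptional set&plane&line\\
Least $\mu(E_\eps)$&$(\eps+\sin\eps)/\pi$&$\sin^2(\eps/2)$\\
Value at $\eps=1^\circ$&$1.11\%$&$0.0076\%$\\
Value at $\eps=5^\circ$&$5.55\%$&$0.19\%$\\
Laws needed to cover $\SO$&$4$&$2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The pitch loop}

The path $\exp(-\gamma e_2^\wedge)$, $\gamma\in\mathbb T$, is a line and hence odd. After relabeling the axes, \eqref{eq:polar} shows that the reduced-attitude law
\[
\omega=-\nu e_2+k\,e_2\times R^\top e_2
\]
loses only the attitudes with $Re_2=-e_2$. By Theorem~\ref{thm:main}, it minimizes $\mu(E_\eps)$. The SF-GVF loses a plane on the same path.

Now tie an arbitrarily small trefoil into this loop. The complement of the new path has a non-abelian fundamental group, so the path is knotted. By Theorem~\ref{thm:knot}, every memoryless law now has $\mu(E_\eps)\ge2\eps/(\pi+2\eps)$. One virtual coordinate restores the value $\sin^2(\eps/2)$.

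\subsection{The Lissajous path, with and without a roll}

Let $\tau(\gamma)=[\sin2\gamma,\ \sin3\gamma,\ \sin\gamma]^\top$. The path $\exp(\tau(\gamma)^\wedge)$ contracts by scaling $\tau$. It is even, so no guidance law improves on the antipodal plane.

Adding one roll per period gives the odd path $\exp(\tau(\gamma)^\wedge)R_z(\gamma)$. Equation \eqref{eq:A} is satisfied by
\[
A(w)=\exp\Big(\big([\operatorname{Im}w^2,\ \operatorname{Im}w^3,\ \operatorname{Im}w]^\top\big)^\wedge\Big).
\]
For $w_0=0$, \eqref{eq:model} gives $|w|\le2$. The proof of Proposition~\ref{prop:odd} therefore applies, with $L_A$ taken over that disc. The field \eqref{eq:odd} converges exponentially from every attitude except those with $R_0e_3=-e_3$. The more complicated maneuver has the smaller exceptional set.

\section{Conclusion}\label{sec:conclusion}

For non-switching guidance on $\SO$, the topological obstruction has an exact size, and the parity of the path determines it. The antipodal surface is optimal for tracking and for even paths. On odd paths it can be replaced by one closed geodesic, which is optimal in turn, while the progression remains free to design. For simple odd paths, knotting decides whether this requires memory.

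Three questions remain open. The first is the exact optimum among memoryless laws for a given knotted path. The second is the exact unsafe fraction on odd paths for noise larger than the threshold in Proposition~\ref{prop:noise}. The third is the exact optimum when sensor errors are measured in a general left-invariant metric.

\end{document}
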